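# What Search and Replace Can Compute

Claude

*Autonomous unpublished manuscript*

A gap program is a search-and-replace command with wildcards. This paper determines what can be computed by a finite sequence of such commands, each run once over the text on leftmost nonoverlapping matches. The answer is exactly the class of functions that merge a bounded number of relabeled subsequences of the input according to formulas of first-order logic with modular counting. In particular, the languages that can be decided are the regular languages whose syntactic monoids contain only solvable groups. For commands without wildcards, exact characterizations are given for injective functions and for languages of permutation automata, and there groups of order a power of two take over the role of solvable groups. For example, over two or more letters, wildcard-free commands can insert a comma after every $m$th letter if and only if $m$ is a power of two. They can test a binary numeral for divisibility by an odd prime $p$ if and only if $p$ divides a Fermat number.

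Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation; F.4.3 [**Mathematical Logic and Formal Languages**]: Formal Languages; I.7.1 [**Text Processing**]: Text Editing

General Terms: Languages, Theory

Additional Key Words and Phrases: Gap programs, modular counting, solvable groups, string replacement, transducers

## 1. INTRODUCTION

When one global replacement does not finish an editing job, the user of a text editor issues another. We call each replacement a *pass*, and a fixed finite sequence of passes a *script*.

Suppose that a user has a string of `a`'s and `b`'s and wants a comma after every second letter. The editor offers only *literal* passes, which replace one constant string by another. No constant string tells an even position from an odd one, yet the script of Figure 1 works on inputs of every length. Its first two passes arrange that neighboring occurrences of `xxyxx` overlap. The third cannot use overlapping occurrences, so it takes every other one.

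```
pass                text
                    abba
a     ⇒ yxx         yxxbbyxx
b     ⇒ yxxx        yxxyxxxyxxxyxx
xxyxx ⇒ xxYxx       yxxYxxxyxxxYxx
yxxx  ⇒ b           yxxYxxxbYxx
Yxxx  ⇒ b,          yxxb,bYxx
yxx   ⇒ a           ab,bYxx
Yxx   ⇒ a,          ab,ba,
```

Fig. 1. Grouping letters in twos with literal passes.

Now suppose that the user wants a comma after every third letter. We shall prove that no literal script does this, however many passes and auxiliary letters it uses. The job is easy with the *gap programs* of Nix [11], whose patterns contain wildcards, written `-1-`, `-2-`, and so on (Figure 2).

```
pass                             text
                                 abbab
a ⇒ a|                           a|bba|b
b ⇒ b|                           a|b|b|a|b|
-1-|-2-|-3-| ⇒ -1--2--3-,        abb,a|b|
| ⇒                              abb,ab
```

Fig. 2. Grouping letters in threes with a gap program.

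Gap programs have limits of their own. A script of them can test a decimal numeral for divisibility by 7, which a literal script cannot. But no script can decide whether a list of exchanges restores five objects to their original order, and no script can reverse a binary string. This paper derives these facts from exact descriptions of what scripts compute.

## 2. THE COMPOSITION PROBLEM

Nix introduced gap programs as the target language of a system for editing by example. He records two facts about composing them [11, Sect. 3.1]: the class is not closed under composition, and, by an observation of Angluin, two programs suffice to interpolate any finite function. These facts concern a program matched against a whole string. In his editor a program is run along the text, replacing one match after another. We ask what programs run in this way generate under composition.

The earlier work known to us approaches the question from two sides. On one side, replacement operations have been compiled into transducers, by Kaplan and Kay [8] and Karttunen [9] for linguistics, and by Chen et al. [4, 5] for string constraint solving. Such translations give upper bounds, but do not say which transducers arise. Petersen [13] studies nested literal replacements directly, for the task of collapsing runs of a single letter.

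On the other side, large classes of functions have been generated from primitives chosen for the purpose. The regular functions are those computed by two-way transducers, or equivalently defined in monadic second-order logic [7]. Alur, Freilich, and Raghothaman [1] generate them by combinators, and Bojańczyk, Daviaud, and Krishna [3] generate them and their first-order fragment from list operations. In our problem the primitive is given and the class must be found.

Section 3 defines the class and states the main theorem. Sections 4 and 5 prove its two directions, and Section 6 draws consequences. Section 7 treats literal scripts, for injective functions and for languages of permutation automata.

## 3. WHAT SORT OF FUNCTIONS?

### 3.1 Scripts

A *gap pattern* has the form $s_0g_1s_1\cdots g_ns_n$. The $g_i$ are distinct *gaps*, and the *constants* $s_i$ are nonempty words, except that $s_0$ may be empty when $n\ge1$. The pattern matches $s_0\alpha_1s_1\cdots\alpha_ns_n$ provided that, for each $i\geq 1$, the word $s_i$ occurs in $\alpha_is_i$ only as a suffix. A *gap program* $G\Rightarrow R$ pairs a pattern with a possibly empty word $R$ of letters and gaps of $G$.

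A *pass* of this program finds the leftmost place where a match begins; there is only one match beginning there. It replaces the match by $R$, with $\alpha_i$ substituted for $g_i$, and resumes after the inserted text. It stops when the remaining text contains no match. A pass is *literal* if $n=0$, and a script is literal if all its passes are.

A script *computes* $f:\Sigma^*\to\Gamma^*$ if it turns each $w\in\Sigma^*$ into $f(w)$. Necessarily $f(\varepsilon)=\varepsilon$. It *decides* a language if it turns the nonempty members into 1 and all other nonempty words into 0. Scripts may use auxiliary letters, but this is only a convenience.

LEMMA 1. *If $\Sigma\cup\Gamma$ has at least two letters, a script computing $f:\Sigma^*\to\Gamma^*$ can be replaced by one that uses no other letters. A literal script remains literal.*

PROOF. Call two of the letters 0 and 1. Code each letter $a$, auxiliary or not, by $\kappa(a)=10^{j(a)}1$, where the $j(a)$ are distinct positive integers, $j(1)=1$, and $j(0)=2$. The passes $0\Rightarrow00$, $1\Rightarrow101$, $00\Rightarrow1001$, followed by $a\Rightarrow\kappa(a)$ for the other letters of $\Sigma\cup\Gamma$, compute $\kappa$ on $(\Sigma\cup\Gamma)^*$. The same passes, in reverse order and with their sides exchanged, undo it.

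In $\kappa(w)$ each maximal run of zeros belongs to one codeword. Hence the occurrences of $\kappa(s)$ in $\kappa(w)$ correspond exactly to those of $s$ in $w$. So we may encode the input, run the script with all its letters encoded, and decode. □

We use two operations freely. Every morphism is computed by a literal script: rename the letters to fresh ones, then expand these one at a time. Also, fixed words can be attached to the ends of a nonempty text: apply the morphism $a\mapsto\langle a\rangle$, erase every $\rangle\langle$, and replace the two surviving brackets.

### 3.2 Automata and Formulas

Automata are finite, deterministic, and complete. The *groups* of a finite monoid are its subsemigroups that are groups, and the groups of an automaton are those of its transition monoid. A monoid or automaton is *solvable* if all its groups are solvable. It is *dyadic* if they are all 2-groups, that is, of order $2^i$ for some $i\ge0$.

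The *run map* of an automaton sends $a_1\cdots a_n$ to $(q_0,a_1)\cdots(q_{n-1},a_n)$, where $q_i$ is the state after $i$ letters. In a *cascade*, each component automaton reads the input letter together with the current states of the earlier components.

A *formula* is a first-order formula about the positions of a word, with predicates for the letters and for the order of positions. It may also use quantifiers of the form "the number of $x$ such that … is $r$ modulo $m$."

A function is *sequential* if it is computed by an automaton that prints a word on each transition and a final word depending on the last state. For any $f$ and $u$, let $\alpha(u)$ be the longest common prefix of all the words $f(uz)$, and define $f_u$ by $f(uz)=\alpha(u)f_u(z)$.

We rely on three published results.

**Fact A** (Krohn and Rhodes [10]). Every automaton $A$ is a homomorphic image of a subautomaton of a cascade with components of two kinds. A *flip-flop* has two states, and each letter acts as the identity or as a constant. In the other kind, the states form a simple group that is a quotient of a group of $A$, and the letters act by right multiplication.

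**Fact B** (Straubing, Thérien, and Thomas [15]). A language is defined by a formula without free variables if and only if it is regular and its syntactic monoid is solvable.

**Fact C** (see Choffrut [6]). If $f$ is sequential, the functions $f_u$ are the states of a finite automaton $A_f$, with transitions $f_u\cdot a=f_{ua}$. This automaton is computable from any sequential transducer for $f$ and is a homomorphic image of its accessible part. If $f(\varepsilon)=\varepsilon$, then $A_f$ with suitable outputs computes $f$.

By Fact A, the run map of $A$ is a composition of run maps of components, followed by a morphism. If $A$ is solvable, the group components are counters modulo primes. If $A$ is dyadic, every component has two states.

By Fact C, when $f(\varepsilon)=\varepsilon$, literal passes turn the run map of $A_f$ into $f$: mark the end of the text, write the final word there, and replace each pair $(q,a)$ by its output.

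### 3.3 Definable Merges

The following is the usual notion of a logical transduction [7], for our formulas, with one added condition.

A *definable merge* with $k$ copies is given by formulas $\lambda_{i,b}(x)$ and $\theta_{i,j}(x,y)$, for $0\le i,j<k$ and $b\in\Gamma$. On input $w$, its *elements* are the pairs $(x,i)$ such that some $\lambda_{i,b}(x)$ holds. The letter $b$ must be unique and is the *label* of the element. The rule

$$(x,i)\prec(y,j)\iff\theta_{i,j}(x,y)$$

must define a strict linear order on the set $E$ of elements, and the output is the sequence of labels in this order. The added condition is that *each copy keeps its order*: if $(x,i)$ and $(y,i)$ are elements and $x<y$, then $(x,i)\prec(y,i)$.

THEOREM 1. *A function is computed by a script if and only if it is a definable merge.*

With Lemma 1, this identifies the monoid generated by the passes over any fixed alphabet of two or more letters.

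Call a relation on $E$ *definable* if, for each choice of copies, it is given by a formula independent of $w$. A formula built from definable relations, with quantifiers ranging over $E$, gives a definable relation again. Indeed, an existential quantifier becomes a disjunction over the copies, and a modular count becomes a sum of modular counts. It follows that definable merges are closed under composition. The copies of the composite are pairs of copies, and each keeps its order.

## 4. WHAT ONE PASS CAN REMEMBER

Let $t_0,\ldots,t_{m-1}$ be the nonempty constants of a pattern, in order. The *scanner* of the pattern looks for $t_0$, then for $t_1$, and so on cyclically. Its states are the pairs $(i,x)$ with $i\in\mathbb Z_m$ and $|x|<|t_i|$, and it starts in $(0,\varepsilon)$. On a letter $a$ with $xa=t_i$, it scores a *hit* and enters $(i+1,\varepsilon)$. Otherwise it enters $(i,x')$, where $x'$ is the longest suffix of $xa$ shorter than $t_i$.

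Each complete series of $m$ hits locates one match of the pass. The text after the last complete series contains no match, since a match would supply disjoint occurrences of the constants in order, and the scanner would find each constant no later.

The next lemma is a variant of Schützenberger's theorem that the group of a semaphore code is cyclic (see [2]). That theorem concerns the minimal ideal of the monoid. We need all the groups, and give a direct proof.

LEMMA 2. *Every group of a scanner is cyclic.*

PROOF. Unroll the scanner, so that $i$ ranges over $\mathbb Z$ and $t_{i+m}=t_i$. Put $(i,x)\le(j,y)$ if $i<j$, or if $i=j$ and $x$ is a suffix of $y$.

Every letter preserves this partial order. If $i<j$, the first state either stays at index $i$ or becomes the least state of index $i+1$. If $i=j$ and the first state scores a hit, then $x$ has maximal length and $x=y$. If only the second scores a hit, it moves to a larger index. If neither does, the suffix relation is preserved.

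Let $H$ be a nontrivial group of the scanner, with identity $e$. It acts faithfully by permutations on the image $S$ of $e$. Arbitrarily long words induce $e$, so the second components of the states in $S$ are suffixes of one word. The unrolled states lying over $S$ therefore form a chain isomorphic to $\mathbb Z$. On this chain the shift $i\mapsto i+m$ is translation by $|S|$.

A word inducing an element of $H$ commutes with the shift and permutes $S$, so it maps the chain bijectively onto itself. An order-preserving bijection of $\mathbb Z$ is a translation. Thus $H$ embeds in $\mathbb Z_{|S|}$. □

LEMMA 3. *Every script computes a definable merge.*

PROOF. It suffices to treat one pass $G\Rightarrow R$. By Lemma 2 and Fact B, applied to prefixes, the state of the scanner at a position is definable. Hence so are the hits, the extent of each match, and the extent of each gap.

Use one copy for the letters outside the matches, and one for each symbol occurrence in $R$. A letter of $R$ contributes one element at the last position of each match. An occurrence of a gap contributes the positions spanned by that gap. Order the elements of a single match first by their place in $R$ and then by position. Order all other pairs by position. Each copy keeps its order. □

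## 5. SYNTHESIZING SCRIPTS FROM FORMULAS

The converse has two phases. The first writes on each letter the truth values of some formulas. The second uses those values to rearrange the text.

### 5.1 Running Automata

We begin by extending the device of Figure 1.

LEMMA 4. *The run map of every dyadic automaton is computed by a literal script.*

PROOF. By Fact A we may assume that there are two states, 0 and 1, with 0 initial. Consider the tokens $A=\mathtt{xxy}$, $B=\mathtt{xxxy}$, and $C=\mathtt{xxxxy}$. Let $A$ and $B$ exchange the states, and let $C$ send both to 1. Code a letter by $BA^jB$ if it permutes the states, and by $CA^jB$ if it acts as a constant. Choose different exponents $j\ge1$ for different letters, with parities such that each codeword acts as its letter does.

Encode the text, append `xx`, and run `xxyxx` ⇒ `xxYxx`. A match consumes the first two `x`'s of the next token. So the `y` of a token is capitalized unless the preceding `y` was capitalized and the token is $A$ or $B$. By induction, it is capitalized exactly when the state after the token is 1.

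Replace the tokens, longest first, by single letters recording their name and case, and erase the final `xx`. Any occurrence of a codeword now consists of a maximal run of $A$'s and its two neighbors, so it is one of the codewords originally written. Finitely many literal passes can therefore replace each codeword by $aq$, where $a$ is its letter and $q$ the state after it. Prefix the initial state, replace each $qa$ by $(q,a)$, and erase the last state. □

In particular, literal scripts can label each letter with the last few letters before it, or with the nearest marker to its left. The automata that remember these things have only trivial groups.

LEMMA 5. *The run map of every solvable automaton is computed by a script. Moreover, for every formula $\varphi(x)$, a script labels each position with the truth value of $\varphi$.*

PROOF. For the first claim it remains to treat a counter modulo $p$, in which the letter $a$ adds $d(a)\in\{0,\ldots,p-1\}$. Write $d(a)$ markers $\diamond$ after each $a$, and $p-1$ more at the end. The pass

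$$g_1\diamond g_2\diamond\cdots g_p\diamond\ \Rightarrow\ g_1\diamond_1 g_2\diamond_2\cdots g_p\diamond_p$$

numbers all the original markers modulo $p$. The state before a letter is then determined by the nearest marker to its left, or by the absence of one.

Next we run solvable automata from right to left. Again it suffices to treat flip-flops and counters. Let $q_0$ be the initial state, and use the pass

$$g_1[\,g_2\,]\ \Rightarrow\ [\,g_2\,]\,g_1. \tag{1}$$

For a flip-flop, write $[q]$ before each letter that acts as the constant $q$, and $[q_0]$ at the end. After (1), the nearest bracket to the left of a letter holds the state in which the backward run reaches that letter.

For a counter, compute by a forward run the sum of $q_0$ and all the increments. Write it in brackets at the end, and move it to the front with (1). A forward counter that first adds this value and then subtracts each $d(a)$ finds the backward states.

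Finally we use the standard bimachine construction [14]. By Fact B, the words with one marked position satisfying $\varphi$ are recognized by a morphism $h$ into a solvable monoid. The truth of $\varphi$ at the displayed position of $uav$ depends only on $h(u)$, $a$, and $h(v)$. A forward solvable automaton supplies $h(u)$, and a backward one supplies $h(v)$. □

### 5.2 Rearranging the Text

Fix a definable merge with $k$ copies. Its elements are easily written out in the order $<_0$ that compares positions first and copies second. We must sort them into the order $\prec$ in a number of passes independent of the input.

Say that a linear order $<$ on $E$ has *width at most $c$* if there is no chain

$$y_0\prec x_0\prec y_1\prec x_1\prec\cdots\prec y_c\prec x_c \tag{2}$$

with $x_i<y_j$ for all $i,j$. A standard finite-state argument gives the following.

LEMMA 6. *The width of $<_0$ is bounded independently of the input.*

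PROOF. Take one automaton that evaluates all the formulas $\theta_{i,j}$ on words with their two arguments marked. Cut the input after position $t$. The *type* of an element to the left of the cut consists of its copy and the state reached at the cut when its position is marked as the first argument. Elements of the same type compare alike, under $\prec$, with every element to the right of the cut. Let $T$ be the number of types.

Given a chain (2), let $t$ be the largest position of any $x_i$. Every $y_j$ has position at least $t$, and at most $k$ have position $t$. Discard the pairs $(y_j,x_j)$ containing these. Any two remaining $x$'s are separated in $\prec$ by an element to the right of the cut, so they have different types. The chain thus has at most $T+k$ pairs. □

A *round* cuts an ordered set into consecutive segments and stably sorts each segment by a key from a fixed finite range. The round is *definable* if the given order, the first elements of the segments, and the keys are definable. The resulting order is then definable too.

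Say that $<$ is *$\ell$-colored* if there is a definable coloring of $E$ with $\ell$ colors such that $<$ and $\prec$ agree on each color. The order $<_0$ is $k$-colored, and a 1-colored order equals $\prec$.

LEMMA 7. *Let $\ell\ge2$. Two definable rounds turn a definable $\ell$-colored order of width at most $c$ into an $(\ell-1)$-colored order of width at most $c$.*

PROOF. (1) *Ranks.* Read the colors of the elements in the order $\prec$, and run on this word the scanner with constants $0,1,\ldots,\ell-1$. Number its hits from 0, so that hit $i$ has color $i\bmod\ell$. Give hit $i$ the rank $2i+1$. Give any other element the rank $2i$, where $i$ is the number of earlier hits; its color is not $i\bmod\ell$. The rank $r$ is nondecreasing along $\prec$. The hits are definable by Lemma 2 and Fact B, and hence so is $r$ modulo any constant.

(2) *The ranks are nearly sorted.* Put $D=4\ell(c+1)$. We claim that

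$$x<y\quad\text{implies}\quad r(x)\le r(y)+D. \tag{3}$$

Otherwise $2\ell(c+1)$ consecutive hits lie after $y$ and before $x$ in $\prec$. Divide them into $c+1$ groups of $2\ell$. From the first half of group $i$ choose $y_i$ with the color of $y$. From its second half choose $x_i$ with the color of $x$. The two orders agree on each color, so $x_i<x<y<y_j$ for all $i,j$. This is a forbidden chain (2).

(3) *Two rounds sort by rank.* Let

$$b(x)=\lfloor r(x)/D\rfloor,\qquad m(x)=\max_{x'\le x}b(x').$$

By inequality (3), $b(x)$ is $m(x)-1$ or $m(x)$. The first round takes the level sets of $m$ as segments and uses the key $b-m+1\in\{0,1\}$. Afterward $b$ is nondecreasing, and elements with equal $b$ are in their old order. The second round takes the level sets of $b$ as segments and uses the key $r\bmod D$. The resulting order $<'$ compares by rank and breaks ties by $<$.

The segments and the first key can be described in first-order terms from the order and the relation $b(x)<b(y)$. This relation holds exactly when some hit $z$ with $x\preceq z\prec y$ has $r(z)\equiv-1\pmod D$. So both rounds are definable.

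(4) *The new order.* In a chain (2) for $<'$ we have both $y_0\prec x_c$ and $x_c<'y_0$. All its members therefore have the same rank, and it is a chain for $<$ as well. Thus $<'$ has width at most $c$.

Give each hit the new color 0. Give an element of rank $2i$ and color $a$ the new color $(a-i-1)\bmod\ell$, which is at most $\ell-2$. The orders $<'$ and $\prec$ agree on elements of different ranks. Elements with the same rank and the same new color have the same old color, so the orders agree on them too. □

PROOF OF THEOREM 1. Lemma 3 is one direction. For the other, Lemmas 6 and 7 give $2(k-1)$ rounds that turn $<_0$ into $\prec$, all definable on the original input. Use Lemma 5 and a morphism to list the elements in the order $<_0$. Each is written as one letter that records its label and, for every round, its key and whether it begins a segment.

To perform a round with keys $0,\ldots,D-1$, write $\diamond$ before each segment and at the end of the text, and run

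$$g_1\diamond\ \Rightarrow\ \#_0\,g_1\,\#_1\,g_1\cdots\#_{D-1}\,g_1 .$$

Label each letter with the nearest marker $\#_j$ to its left. Erase the letters whose key is not $j$, and erase the markers. After the last round, replace each element by its label. □

## 6. THE LIMITS OF SCRIPTS

For regular languages and sequential functions, Theorem 1 yields tests that can be applied to an automaton.

THEOREM 2. (a) *A script decides a language if and only if the language is regular and has a solvable syntactic monoid.*

(b) *A sequential function $f$ with $f(\varepsilon)=\varepsilon$ is computed by a script if and only if $A_f$ is solvable.*

PROOF. (a) If a definable merge decides the language, the statement "some element has label 1" defines its nonempty members. Conversely, a definable language is decided by a merge with a single element, at the first position. Apply Fact B.

(b) Sufficiency follows from Lemma 5 and Fact C. For necessity, choose a finite set $Z$ of words such that distinct functions $f_u$ differ on $Z$, and the values of each $f_u$ on $Z$ have no nonempty common prefix. Let $B$ bound the lengths of these values.

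The *signature* of $u$ lists, for each $z\in Z$, the length of $f(uz)$ modulo $2B+1$ and its last $B$ letters (all of them if there are fewer). These are definable properties of $uz$. The languages with solvable syntactic monoids are closed under quotients and Boolean operations, so the words with a given signature form such a language.

Suppose that $u$ and $v$ have the same signature. The number $\delta=|f_u(z)|-|f_v(z)|$ lies in $[-B,B]$, and its residue modulo $2B+1$ does not depend on $z\in Z$. So $\delta$ is constant, and we may assume $\delta\ge0$. The word $f_u(z)$ is a suffix of $f(vz)=\alpha(v)f_v(z)$. Hence $f_u(z)=t f_v(z)$, where $t$ consists of the last $\delta$ letters of $\alpha(v)$. By the choice of $Z$, we get $t=\varepsilon$ and $f_u=f_v$.

Thus the words leading to any one state of $A_f$ form a language with a solvable syntactic monoid. The transition monoid of $A_f$ divides the product of these monoids, so it is solvable. □

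The problem of five objects in Section 1 has syntactic monoid $S_5$, so no script solves it. Reversal fails for a different reason.

THEOREM 3. *No script reverses every word of $\{0,1\}^*$.*

PROOF. Suppose that a merge with $k$ copies does so. Its formulas define regular languages of marked words. Hence there is a congruence of finite index $t$ such that replacing a factor by a congruent one changes no formula at positions outside that factor.

Consider inputs $w_0\cdots w_k$ with all $|w_j|=n$. Call $j$ *bad* if none of the $n$ output elements in the place of the reverse of $w_j$ has its position in $w_j$. Fix $j$, the other blocks, and the congruence class of $w_j$. The elements with positions outside $w_j$ then spell a fixed word of length at most $(k+1)n$. If $j$ is bad, the reverse of $w_j$ is a factor of this word.

So $j$ is bad for at most a fraction $t(k+1)n/2^n$ of the inputs, and for large $n$ some input has no bad index. That input has $k+1$ elements whose positions decrease along $\prec$. Two of them belong to the same copy, a contradiction. □

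## 7. SCRIPTS WITHOUT GAPS

Lemma 4 shows that literal passes can carry a bit through arbitrary text. The pass `aaa` ⇒ `b` counts modulo 3, but only through a run of one letter. We show that this limitation is unavoidable.

### 7.1 Odd Cycles Need Periodic Text

Recall that pairwise commuting words are all powers of one primitive word. The next lemma uses the familiar fact that heavily overlapping occurrences force periodicity. A similar alternative, between small degree and powers of a single word, appears in the study of syntactic groups of finite codes [12].

LEMMA 8. *If two words $v,v'$ fix the same three distinct states of the scanner of a literal pass, then $vv'=v'v$.*

PROOF. Let the pattern be $s$, of length $n$ and least period $\pi$. If $vv'\ne v'v$, these two words have uncountably many infinite products. Choose one, $Y$, that is not ultimately periodic, and run the scanner on $Y$ from the three states. The runs never meet, so no two score a hit at the same time.

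A run that reads $n-1$ letters without a hit ends in the state determined by those letters. At most one of the three runs can do so. Hence any $n-1$ consecutive times include hits of at least two runs. If $h_1<h_2<\cdots$ are the hit times of all three runs together, then $h_{i+2}-h_i<n$.

For large $i$, an occurrence of $s$ in $Y$ ends at $h_i$, so $d_i=h_{i+1}-h_i$ is a period of $s$. The occurrences ending at $h_i$ and $h_{i+1}$ overlap in $n-d_i>d_{i+1}\ge\pi$ letters. Each has period $\pi$, so $Y$ has period $\pi$ from some point on. This is a contradiction. □

We now pass from a single scanner to a whole script.

LEMMA 9. *A function $f$ computed by a literal script is sequential. Let $S$ be a set of states of $A_f$, let $U$ be the set of words mapping $S$ onto itself, and let $H$ be the group they induce on $S$. Suppose that $H$ is transitive and is not a 2-group. Then:*

(a) *$H$ has a normal subgroup whose index is a power of two and which induces a cyclic group on each of its orbits.*

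(b) *If $f$ is injective, the words of $U$ are all powers of one word.*

PROOF. A literal pass is a sequential transducer on its scanner. It holds the word in its state unprinted, prints the replacement at a hit, prints any other letter as it leaves the state, and empties the state at the end. Connect the $k$ passes in series, and let $C$ be the accessible part of the result. Its states are $k$-tuples, and the first $j$ coordinates evolve independently of the others. Let $\eta:C\to A_f$ be the homomorphism of Fact C.

Let $M$ be the image of $U$ in the transition monoid of $C$, and let $e$ be an idempotent in the minimal ideal of $M$. Then $G=eMe$ is a group, and it maps onto $H$. Choose a state $q=qe$ with $\eta(q)\in S$, and put $O=qG$. The group $G$ permutes $O$ transitively, and $\eta(O)=S$.

Let $O_j$ be the projection of $O$ on the first $j$ coordinates. The group induced by $G$ on $O_0$ is trivial, while the one induced on $O_k$ maps onto $H$. Take the least $j$ for which the induced group is not a 2-group, and let $G_1$ be the kernel of the action on $O_{j-1}$. Its index is a power of two. Some element of $G_1$ therefore has a cycle of odd prime length inside a fiber of $O_j\to O_{j-1}$. By transitivity, every fiber has at least three elements.

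Let $V$ consist of the words of $U$ whose images lie in $G_1$. Fix $r\in O_{j-1}$. For $v\in V$, let $\phi(v)$ be the text handed to pass $j$ when the earlier passes read $v$ from state $r$. Since they return to $r$, we have $\phi(vv')=\phi(v)\phi(v')$.

Each $\phi(v)$ permutes the states of pass $j$ that lie over $r$, so some positive power of it fixes them all. By Lemma 8 these powers commute. Hence all the $\phi(v)$ are powers of one word $y$.

(a) On the states of $O$ over $r$, a word $v\in V$ acts as $\phi(v)$ acts on passes $j,\ldots,k$. The group induced there by $G_1$ is thus a homomorphic image of a subsemigroup of $(\mathbb N,+)$, namely the exponents of $y$ that occur. Such a homomorphism extends to the group of differences, a subgroup of $\mathbb Z$. So the induced group is cyclic.

Let $N$ be the image of $G_1$ in $H$. It is normal, and its index is a power of two. Each orbit of $N$ is the image under $\eta$ of an orbit of $G_1$, and the latter lies over a single $r$. This proves (a).

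(b) Let $x$ lead $C$ to a state over $r$. For $v,v'\in V$, the first $j-1$ passes produce the same text from $xvv'$ and $xv'v$. Injectivity gives $vv'=v'v$. So $V\subseteq z^*$ for a primitive word $z$.

Let $w\in U$ induce $e$. Then $w\in V$, and for each $u\in U$ some positive power of $wuw$ lies in $V$. Thus $w$ and $wuw$ belong to $z^*$, and so does $u$. □

### 7.2 Injective Functions

For functions that lose no information, the obstruction just found is the only one.

THEOREM 4. *An injective function $f$ is computed by a literal script if and only if $f(\varepsilon)=\varepsilon$, $f$ is sequential, and $A_f$ satisfies the following condition:*

(∗) *Whenever some word permutes a set $S$ of states in a single cycle of odd length greater than one, the words mapping $S$ onto itself are all powers of one word $z_S$.*

*These conditions are sufficient even if $f$ is not injective.*

PROOF. Necessity is Lemma 9(b). For sufficiency we annotate the periodic stretches of the input, after which a dyadic automaton can simulate $A_f$.

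Let $d\ge1$ be a common multiple of the lengths $|z_S|$. Choose $\omega\ge1$ so that every word $u^\omega$ acts idempotently on $A_f$, and put $K=d\omega$. Call position $x$ of $a_1\cdots a_n$ *repeating* if $x>d$ and $a_x=a_{x-d}$. Put $c_x=c_{x-1}+1\bmod K$ at repeating positions, and $c_x=0$ elsewhere.

(1) *Writing the annotation.* By Lemma 4, we can replace each repeating letter by $\bullet$, and each other letter by a symbol naming the last $d$ letters up to and including it (fewer at the start). The passes

$$\bullet^i\Rightarrow\bullet_1\cdots\bullet_i,\qquad i=K,K-1,\ldots,1,$$

number each run of bullets modulo $K$.

Every run is preceded by a symbol naming a word $W$ of length $d$. Use Lemma 4 to label the bullets of the run with $W$. Since $d$ divides $K$, the bullet $\bullet_i$ stands for the letter of $W$ whose index is congruent to $i$ modulo $d$. A morphism now produces $(a_1,c_1)\cdots(a_n,c_n)$.

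(2) *Reading the annotation.* Let $B$ be the automaton on annotated letters that stores the state of $A_f$, the last $d$ letters, and the last value of $c$. It enters a sink as soon as a value of $c$ violates the defining rule. We claim that $B$ is dyadic.

If not, some nonempty word $v$ has a cycle of odd prime length on the states of $B$. This cycle avoids the sink. Each of its states is reached by reading $v^d$, so all of them store the same $d$ letters and the same value of $c$. Their first components therefore form a cycle $S$ of the same length in $A_f$, under the word $u$ obtained by removing the annotation from $v$.

By (∗), $u=z_S^{\,j}$ for some $j$. Since $|z_S|$ divides $d$, every letter read along the cycle is repeating. Reading $v$ thus adds $|u|$ to $c$, so $d\omega$ divides $j|z_S|$, and $\omega$ divides $j$. But then $u$ acts idempotently and has no cycle of length greater than one. This proves the claim.

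Lemma 4 now gives the run map of $B$, hence that of $A_f$, and hence $f$. □

Condition (∗) is decidable from a sequential transducer. For each $S$ the words in question form a regular language, and the only candidate needed for $z_S$ is the primitive root of one nonempty member.

COROLLARY 1. *Over an alphabet of at least two letters, a literal script can insert a comma after every $m$th letter if and only if $m$ is a power of two.*

PROOF. The function is injective, and $A_f$ is $\mathbb Z_m$ with every letter adding 1. If $m$ is a power of two, there are no odd cycles of length greater than one. If an odd prime $p$ divides $m$, every word of length $m/p$ permutes the multiples of $m/p$ in a $p$-cycle. Two different words of that length are not powers of one word. □

### 7.3 Permutation Automata

A script that only decides a language may destroy its input. It can make the text periodic and then count it once, with any modulus. For automata in which every letter permutes the states, this is all that it gains.

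THEOREM 5. *Suppose that the letters permute the states of the minimal automaton of $L$, generating a group $H$. A literal script decides $L$ if and only if $H$ has a normal subgroup $N$ whose index is a power of two and which induces a cyclic group on each of its orbits.*

PROOF. Suppose that a literal script decides $L$, computing $f$. If $H$ is a 2-group, take $N$ trivial. Otherwise the minimal automaton is strongly connected and has both accepting and rejecting states. So for nonempty $u$ we have $\alpha(u)=\varepsilon$, and $f_u$ is the characteristic function of $u^{-1}L$. These states of $A_f$ form a copy of the minimal automaton, and Lemma 9(a) applies to them.

Conversely, let $h:\Sigma^*\to H$ be the transition morphism and $q_0$ the initial state. The action of $N$ on the orbit $q_0N$ factors through a homomorphism $\psi:N\to\mathbb Z_m$. Choose coset representatives for $N$, including the identity. Write $h(w)=n(w)t(w)$, with $n(w)\in N$ and $t(w)$ a representative. Then

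$$n(wa)=n(w)\cdot t(w)h(a)t(wa)^{-1},$$

and the factor following $n(w)$ is an element of $N$ determined by $t(w)$ and $a$. The state $q_0h(w)$ is determined by $\psi(n(w))$ and $t(w)$.

The automaton $H/N$ is dyadic, so a literal script computes its run map. Append a symbol for the final coset. Replace each labeled letter by as many bullets as the value of $\psi$ on its factor, and run $\bullet^m\Rightarrow\varepsilon$. The text is now $\bullet^i t$, with $i=\psi(n(w))<m$ and $t=t(w)$. Replace each of these finitely many texts, longest first, by the answer. □

COROLLARY 2. *Let $p$ be an odd prime not dividing the base $b\ge2$. Divisibility of base-$b$ numerals by $p$ is always decided by a script. It is decided by a literal script if and only if the multiplicative order of $b$ modulo $p$ is a power of two. For $b=2$, this holds exactly when $p$ divides a Fermat number $2^{2^i}+1$.*

PROOF. The minimal automaton is $\mathbb Z_p$, with the digit $a$ acting as $x\mapsto bx+a$. Its group $H$ consists of the maps $x\mapsto b^ix+c$ and is solvable. The translations form a cyclic normal subgroup $T$, whose index is the order of $b$. If this index is a power of two, Theorem 5 applies.

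Conversely, a subgroup $N$ as in Theorem 5 contains every element of odd order, and so contains $T$. It is therefore transitive, and hence cyclic. An affine map commuting with the translations is a translation, so $N=T$.

Finally, 2 has order $2^{i+1}$ exactly when $2^{2^i}\equiv-1\pmod p$. □

Thus literal scripts test decimal numerals for divisibility by 3, 11, and 17, but not by 7 or 13. Theorem 5 also shows that the languages they decide are not closed under intersection. A literal script can test whether the number of `a`'s is a multiple of three, and another can do so for the `b`'s. None can test both, because $\mathbb Z_3\times\mathbb Z_3$ has odd order and is not cyclic.

## 8. CONCLUSION

The main contribution of this paper is an exact description of the functions generated by gap programs. Three properties of leftmost matching account for the results:

- A search that is ahead of another is never overtaken, so the groups of a pass are cyclic.
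- A gap is copied in its original order, so the output of a script is a merge of boundedly many subsequences.
- Three searches for one constant string can remain out of step only on periodic text, which singles out the prime 2 for literal scripts.

Several questions remain. We have characterized literal scripts for injective functions and for permutation automata, but not in general. We have given no procedure for deciding whether an arbitrary two-way transducer computes a definable merge. Nor have we tried to keep the scripts short, and those obtained through the Krohn–Rhodes theorem may be far too long to type. For editing by example, the results settle a question that precedes synthesis: when a transformation is not a definable merge, no sequence of gap programs performs it, however many examples the user supplies.

## REFERENCES

1. ALUR, R., FREILICH, A., AND RAGHOTHAMAN, M. Regular combinators for string transformations. In *Proc. CSL-LICS* (2014); arXiv:1402.3021.
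2. BERSTEL, J., PERRIN, D., AND REUTENAUER, C. *Codes and Automata.* Cambridge University Press, Cambridge, 2010.
3. BOJAŃCZYK, M., DAVIAUD, L., AND KRISHNA, S. N. Regular and first-order list functions. In *Proc. LICS* (2018); arXiv:1803.06168.
4. CHEN, T., CHEN, Y., HAGUE, M., LIN, A. W., AND WU, Z. What is decidable about string constraints with the ReplaceAll function. *Proc. ACM Program. Lang. 2*, POPL (2018).
5. CHEN, T., FLORES-LAMAS, A., HAGUE, M., HAN, Z., HU, D., KAN, S., LIN, A. W., RÜMMER, P., AND WU, Z. Solving string constraints with regex-dependent functions through transducers with priorities and variables. *Proc. ACM Program. Lang. 6*, POPL (2022).
6. CHOFFRUT, C. Minimizing subsequential transducers: A survey. *Theor. Comput. Sci. 292* (2003), 131–143.
7. ENGELFRIET, J., AND HOOGEBOOM, H. J. MSO definable string transductions and two-way finite-state transducers. *ACM Trans. Comput. Logic 2* (2001), 216–254.
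8. KAPLAN, R. M., AND KAY, M. Regular models of phonological rule systems. *Comput. Linguist. 20* (1994), 331–378.
9. KARTTUNEN, L. The replace operator. In *Proc. 33rd Annual Meeting of the ACL* (1995).
10. KROHN, K., AND RHODES, J. Algebraic theory of machines. I. Prime decomposition theorem for finite semigroups and machines. *Trans. Amer. Math. Soc. 116* (1965), 450–464.
11. NIX, R. P. Editing by example. *ACM Trans. Program. Lang. Syst. 7*, 4 (1985), 600–621.
12. PERRIN, D., AND RINDONE, G. On syntactic groups. *Bull. Belg. Math. Soc. Simon Stevin 10*, 5 (2003), 749–759.
13. PETERSEN, H. A note on nested string replacements. arXiv:1607.01828, 2016.
14. SCHÜTZENBERGER, M. P. A remark on finite transducers. *Inf. Control 4* (1961), 185–196.
15. STRAUBING, H., THÉRIEN, D., AND THOMAS, W. Regular languages defined with generalized quantifiers. *Inf. Comput. 118* (1995), 289–301.
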